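\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{openproblem}{Open Problem}
\newtheorem{fact}{Fact}
\newcommand{\field}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Grow}{\mathsf{Grow}}
\newcommand{\Anchor}{\mathsf{Anchor}}

\title{Testing and Decoding Noisy $k$-XOR With Fewer Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider noisy $k$-XOR with $n$ variables, $m=n^\beta$ equations and noise rate $n^{-\delta}$, where $\delta\in(0,1)$. Bangachev recently gave a polynomial-time test for $\beta>\beta_*:=\delta+(k-1)(1-\delta)$. For every fixed $k\ge3$ we strengthen this in three ways. First, polynomial-time testing is possible on this curve and below it: $m_*=n^{\beta_*}/(\log n)^{k-2}$ equations suffice. Second, for $\delta>1/2$, which is where the curve beats the birthday bound, $O(m_*)$ equations suffice to \emph{recover the secret}. This saves a polynomial factor over earlier search algorithms. Third, for $1<\beta<\beta_*$ one can test in time $\exp(O(n^{(\beta_*-\beta)/(k-2)}))$. The tests work for every $k$-sparse matrix, and so does a decoding version of the search algorithm. We do not lower the exponent $\beta_*$ itself for polynomial-time testing.
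\end{abstract}

\begin{table}[H]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Task & Earlier work & This paper\\
\hline
Testing (samples) & $n^{\beta_*+\epsilon}$ \cite{Ban} & $m_*$\\
Search, random $A$ (samples) & $n^{\min\{\beta_*+1-\delta,\;k/2\}+o(1)}$ \cite{CSZ,FPV} & $O(m_*)$\\
Decoding $99\%$ of $As$, any $A$ (samples) & $\tilde O(n^{k/2})$ \cite{GHKM} & $O(m_*)$\\
Search, $1<\beta<\beta_*$ (log of time) & $\tilde O\big(n^{\min\{1-\delta-\frac{\beta-1}{k-1},\;1-\frac{2(\beta-1)}{k-2}\}}\big)$ \cite{CSZ,SHb} & $\tilde O\big(n^{1-\delta-\frac{\beta-1}{k-2}}\big)$\\
\hline
\end{tabular}
\caption{Bounds for fixed $k\ge3$ and $\delta\in(1/2,1)$. The first three rows concern polynomial time. The last row ignores any extra samples that \cite{CSZ} needs in superpolynomial time.}
\label{tab}
\end{table}

\section{Introduction}

An instance of noisy $k$-XOR is a system of linear equations over $\field$ with $k$ variables per equation, in which a few right-hand sides have been flipped. At constant noise, all known polynomial-time algorithms need about $n^{k/2}$ equations. At inverse polynomial noise, a common setting in cryptography, Gaussian elimination helps and fewer equations can suffice. We ask how few.

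\begin{problem}[Noisy $k$-XOR]
Let $A\in\field^{m\times n}$ have exactly $k$ ones in each row, let $s\in\field^n$, and let $\eta=n^{-\delta}$. The input is $(A,y)$, where
\[
\mathsf H_0:\ y\sim\mathsf{Unif}(\field^m),\qquad\qquad
\mathsf H_1:\ y=As+e,\quad e\sim\mathsf{Bern}(\eta)^{\otimes m}.
\]
\emph{Testing} asks which hypothesis holds. Under $\mathsf H_1$, \emph{decoding with error $t$} asks for $\hat s$ such that $A\hat s$ and $As$ differ in at most $t$ coordinates. \emph{Search} asks for $s$, up to flipping all coordinates when $k$ is even.
\end{problem}

We call $A$ \emph{random} if its rows are independent and uniform. Otherwise $A$ and $s$ are arbitrary, but fixed before the noise is drawn. Throughout, $k\ge3$ and $\delta,\gamma\in(0,1)$ are fixed, $n$ is large, and $n\le m\le n^k$. Implied constants may depend on $k,\delta,\gamma$, except that the exponent in $m^{O(1)}$ is absolute. Logarithms are natural. We write
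\[
q=k-2,\qquad \beta_*=\delta+(k-1)(1-\delta),\qquad m_*=\frac{n^{\beta_*}}{(\log n)^{q}},\qquad m_0(L)=n\Big(\frac nL\Big)^{q},
\]
so that $m_*=m_0(n^\delta\log n)$.

\paragraph{Earlier Algorithms.}
Bangachev \cite{Ban} lists four polynomial-time tests for $m=n^\beta$. Algorithm I, Gaussian elimination, handles $\beta,\delta>1$. Algorithm II, the birthday paradox, handles $\beta\ge k/2$. Algorithm III \cite{DJ,CSZ} restricts to a small set of columns and handles $\beta>\beta_*+1-\delta$. Algorithm IV is the main result of \cite{Ban}. It builds on Alon and Feige \cite{AF} and handles $\beta>\beta_*$.

Search is known in the range of III \cite{CSZ} and with $\tilde O(n^{k/2})$ samples \cite{FPV}. For IV, \cite{Ban} observes that search costs at most a factor $n$ more samples; the reduction of \cite{BRT} leads to the exponent $\beta_*+\delta$. For arbitrary $A$, decoding with error $o(m)$ is known with $\tilde O(n^{k/2})$ samples \cite{GHKM}. For $\beta<k/2$, spectral methods take time $\exp(\tilde O(n^{1-2(\beta-1)/q}))$ and tolerate constant noise \cite{RRS,Mao,SHb}.

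\paragraph{Results.}
All algorithms below are randomized and are correct with probability $1-o(1)$.

\begin{theorem}[Testing]\label{thm:test}
Let $n^\gamma\le L\le n^{1-\gamma}$. For every $A$ with $m\ge m_0(L)$ rows, testing can be solved in time $m^{O(1)}\exp(O(\eta L))$. In particular:
\begin{enumerate}
\item[(a)] For every constant $c>0$, it can be solved in polynomial time when $m\ge c\,m_*$. If $c$ is large enough, the time is $m^{O(1)}\le n^{O(k)}$.
\item[(b)] For $m=n^\beta$ with fixed $1<\beta<\beta_*$, it can be solved in time $\exp(O(n^{(\beta_*-\beta)/q}))$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Decoding and Search]\label{thm:decode}
Let $\delta>1/2$. For every $A$:
\begin{enumerate}
\item[(a)] One can decode with error $O(m_*)+o(m)$ in time $m^{O(1)}$.
\item[(b)] For $n^\delta\log^2n\le L\le n^{1-\gamma}$, one can decode with error $m_0(L)+o(m)$ in time $\exp(O(\eta L\log n))$.
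\end{enumerate}
If $A$ is random and $m\ge Cm_*$ (respectively $m\ge Cm_0(L)$) for a large enough constant $C$, then search can be solved within the same time bound.
\end{theorem}

The condition $\delta>1/2$ is equivalent to $\beta_*<k/2$.

\paragraph{The Attack: Many Cycles Through One Noiseless Core.}
We view rows as $k$-subsets of the vertex set $[n]$, and treat repeated rows as distinct. For a set $C$ of rows, let $y(C)=\sum_{i\in C}y_i$. A \emph{cycle} is a nonempty set of rows with sum zero. It is \emph{violated} if $y(C)=1$. Under $\mathsf H_1$, every cycle has $y(C)=e(C)$. A row $i$ is \emph{noisy} if $e_i=1$, and a set of rows is noisy if it contains a noisy row.

Algorithms I--IV look for one short cycle. We look for many cycles that are disjoint outside one small set.

A \emph{bundle} consists of a set $X$ of rows, called its \emph{core}, and pairwise disjoint nonempty sets $Q_1,\dots,Q_N$ of rows outside $X$, called its \emph{checks}. Each check comes with a set $X_j\subseteq X$ such that $C_j=Q_j\cup X_j$ is a cycle. If the core is noiseless and the checks are small, then few of the $C_j$ are violated. So we can resample the bundle until we see this happen, as in Prange's information set decoding \cite{Pra}.

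The noise is drawn only once, so this requires a sufficiently random core. A \emph{selection procedure of width $w$} is a finite procedure that sees $A$ but not $y$, and uses randomness only as follows. It may first draw a random seed. Then, in each step, it names a \emph{block} of at most $w$ rows (possibly none), disjoint from all earlier blocks, and a number $p\le1/2$. It \emph{keeps} the block with probability $p$. Let $X$ be the union of the kept blocks.

\begin{lemma}\label{lem:clean}
Consider a selection procedure of width $w$, where $\eta w\le1/8$. Let $\mathcal E$ be an event of probability $\alpha>0$, determined by the run, on which at most $r$ blocks are kept. For fixed $e$, let $P(e)=\Pr[X\text{ is noiseless}\mid\mathcal E]$. Then for every $\xi\in(0,1)$,
\[
\Pr_e\big[P(e)<\xi^2\exp(-8\eta wr)\big]\le2\xi+8\eta w\log(1/\alpha).
\]
\end{lemma}

The proof plants a noiseless run, in the spirit of the proof of the spread lemma in \cite{MNSZ}.

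\begin{proof}
Let $\nu$ be the law of the run conditioned on $\mathcal E$. At a given step, let $a$ be the $\nu$-probability of keeping the block, given the run so far. Call the step \emph{heavy} if $a>3/4$ and \emph{light} otherwise. The relative entropy of $\nu$ with respect to the unconditioned law is $\log(1/\alpha)$. By Pinsker's inequality, a heavy step contributes at least $2(a-p)^2\ge1/8$ to the chain rule for this quantity. Hence the expected number of heavy steps under $\nu$ is at most $8\log(1/\alpha)$.

Define a joint law $\mu$ of the noise $e$ and a run $\sigma$ as follows. Draw $e$, and independently draw the seed from its marginal under $\nu$. At each step, let $h\le\eta w$ be the prior probability that the current block is noisy. At a heavy step, keep the block with probability $a$. At a light step, discard it if it is noisy, and otherwise keep it with probability $a/(1-h)\le1$.

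The past depends on $e$ only through earlier blocks, which are disjoint from the current one. So, given the past, the block is noisy with probability $h$ and is kept with probability $a$. It follows that $\sigma\sim\nu$. A noisy block can be kept only at a heavy step, so
\begin{equation}\label{eq:dirty}
\mu(X\text{ is noisy})\le8\eta w\log(1/\alpha).
\end{equation}

The likelihood ratio $\Lambda=\mu(e,\sigma)/(\Pr(e)\nu(\sigma))$ is a product of one factor $\Lambda_t$ per step. At a heavy step $\Lambda_t=1$. At a light step, $\Lambda_t$ equals
\[
\frac1{1-a}\ \text{ (noisy)},\qquad \frac1{1-h}\ \text{ (kept)},\qquad \frac{1-a-h}{(1-a)(1-h)}\ \text{ (noiseless, discarded)},
\]
with probabilities $h$, $a$ and $1-a-h$. Put $\theta=1-4\eta w\ge1/2$, and let $I_t$ indicate that the block is kept. At a light step,
\[
\E_\mu[\Lambda_t\theta^{I_t}\mid\text{past}]=1+\frac{ah}{(1-a)(1-h)}-\frac{4\eta w\,a}{1-h}\le1.
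\]
The bound $1$ also holds at a heavy step. Since $\sum_tI_t\le r$, we get $\E_\mu\Lambda\le\theta^{-r}\le\exp(8\eta wr)$. Thus $\Lambda$ exceeds $\Lambda_0=\exp(8\eta wr)/\xi$ with $\mu$-probability at most $\xi$. Finally, by the definition of $\Lambda$,
\[
\mu\big(P(e)<\xi/\Lambda_0,\ X\text{ is noiseless},\ \Lambda\le\Lambda_0\big)\le\Lambda_0\cdot\xi/\Lambda_0=\xi .
\]
Adding these two bounds to \eqref{eq:dirty} proves the lemma.
\end{proof}

\section{Algorithms}

We continue the numbering of \cite{Ban}. Algorithm V finds bundles, and Algorithms VI--VIII use them.

\paragraph{V. Finding a Bundle With a Small Core.}
Fix $n^\gamma\le L\le n^{1-\gamma}$, and put $m_0=m_0(L)$ and $N=\lceil n^{1-\gamma/2}\rceil$.

\begin{proposition}\label{prop:bundle}
There are $w=O(\log n)$, $r=O(L/\log n)$ and a selection procedure of width $w$, running in time $m^{O(1)}$, which succeeds with probability at least $1/n$ on every set $H$ of at least $m_0$ rows. A successful run keeps at most $r$ blocks. It outputs a bundle inside $H$ whose core is the union of the kept blocks and which has $N$ checks of size at most $w$.
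\end{proposition}

To \emph{orient} a row, call one of its vertices the left end and another the right end, and order the other $q$ vertices. These are its \emph{anchors}. The \emph{link graph} of a set of oriented rows is the bipartite multigraph on two copies of $[n]$ in which each row joins its two ends. The rows on a cycle of this graph sum to a vector supported on their anchors.

In this language, the method of \cite{AF,Ban} fixes a set of vertices, takes the rows anchored there, and applies Gaussian elimination to cycles of their link graph. With $m_0$ rows, about $L$ anchors are needed to get $\Omega(n)$ edges. Each anchor is an unknown, and each unknown costs a graph cycle of length $O(\log n)$. The total is $O(L\log n)$ rows.

We instead choose the anchors along paths of length about $\log n$. A whole path carries only one unknown, so $O(L/\log n)$ graph cycles suffice. The paths need anchors of their own. However, they need fewer, because even a random graph of small average degree contains many long paths. This leads to a recursion with geometrically decreasing costs.

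We use the standard Moore bound for graphs. Two parallel edges count as a cycle.

\begin{fact}\label{fact:moore}
Let $b\ge2$ be an integer. In a loopless multigraph with at most $v$ vertices and at least $bv$ edges, breadth-first search finds a cycle of length at most $2\lceil\log_bv\rceil$.
\end{fact}

\begin{lemma}\label{lem:gadget}
There is a constant $D=D(\gamma)\ge2$ with the following property. Let $1\le\ell\le\log n$, and let $G$ be a link graph with at least $6n$ edges. In polynomial time one can find $g=\lceil n^{1-\gamma/4}\rceil$ edge-disjoint \emph{gadgets} in $G$. Each is either a cycle of length at most $D\ell$, or a path with $\ell$ left vertices and $2\ell-2$ edges. No two of the paths share a left vertex.
\end{lemma}

\begin{proof}
Choose the gadgets greedily. Suppose fewer than $g$ have been chosen. Then at least $5n$ edges are unused, and the set $K$ of left vertices on chosen paths has size at most $n^{1-\gamma/5}$.

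If at least $2n$ unused edges avoid $K$, they contain a cycle. Either it has length at most $2\ell$, or it contains a path of the required form.

Otherwise at least $3n$ unused edges meet $K$. Pair them up at their right ends, which gives at least $n$ disjoint pairs. A pair of parallel edges is a gadget. If there is no such pair, the pairs form a loopless multigraph on $K$. By Fact~\ref{fact:moore} with $b=\lfloor n^{\gamma/5}\rfloor$, it has a cycle of length $O(1/\gamma)$. The corresponding edges of $G$ form a subgraph with all degrees even, which contains a cycle of length $O(1/\gamma)$.
\end{proof}

\emph{Setup.} As long as some vertex has positive degree less than $m_0/(2n)$ in $H$, delete all rows containing it. Afterwards $|H|\ge m_0/2$, and every non-isolated vertex has degree at least $m_0/(2n)$. For a constant $B=B(k,\gamma)\ge1$ fixed in \eqref{eq:B} below, put
\[
\lambda=\Big\lfloor\frac{\gamma\log n}{8qB}\Big\rfloor,\qquad R=\frac L\lambda .
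\]

The procedure maintains the set $X$ of kept rows and a vertex set $Z$, both initially empty. A \emph{piece} is a single vertex, or a path in a link graph all of whose anchors lie in $Z$. A \emph{relation} is a cycle in a link graph all of whose anchors lie in $Z$. The rows of a piece may be used as a block. Keeping the piece adds its rows to $X$ and the vertices it visits to $Z$.

Modulo the rows of a piece and the vectors supported on the old $Z$, the unit vectors of all vertices on the piece are equal. So, as long as only pieces have been kept,
\begin{equation}\label{eq:dim}
\dim\big(\field^Z/\operatorname{span}X\big)\le\text{the number of kept pieces}.
\end{equation}

Pieces are produced by a recursive routine $\Grow(\varphi,x,M)$. Here $\varphi$ assigns nonnegative weights of total $\Phi>0$ to $[n]$ and vanishes on isolated vertices. Also $x\ge1$, and $M\le L\log^3n$ is a positive integer. A call \emph{returns} pieces to its caller, which decides whether to keep them. The rows of a piece become \emph{reserved} when it is returned.

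\begin{lemma}\label{lem:grow}
Conditioned on everything that happened before it, a call $\Grow(\varphi,x,M)$ made by the procedure succeeds with probability at least $\exp(-B\lambda/\sqrt x)$. During a successful call, including its subcalls, at most $R/x$ pieces are kept. The call returns either
\begin{enumerate}
\item[(i)] at most $M$ pieces, each with at most $2\lambda$ rows, whose union has weight at least $\frac{M\lambda}{4xn}\Phi$; or
\item[(ii)] $2N$ relations, each with at most $D\lambda$ rows.
\end{enumerate}
The returned objects share no rows and contain no previously reserved row.
\end{lemma}

All calls are made through the following subroutine $\Anchor(F,x,M)$, where $F$ is a set of oriented rows. For $i=1,\dots,q$, let $\varphi(v)$ be the number of rows of $F$ whose $i$-th anchor is $v$. Call $\Grow(\varphi,x,M)$, and delete from $F$ the rows whose $i$-th anchor lies on no returned piece. If all $q$ calls end in (i), the fraction of $F$ that remains is at least
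\begin{equation}\label{eq:anchor}
\Big(\frac{M\lambda}{4xn}\Big)^q .
\end{equation}
If a call ends in (ii), all pending calls immediately return the same relations. If a call fails, the whole procedure fails. The top level will use $\Anchor$ once, with $x=1$.

\begin{proof}[Proof of Lemma~\ref{lem:grow}]
We describe the routine and analyze it by induction on the recursion.

\emph{Step 1: choose a target set.} If the $M$ heaviest vertices have the weight required in (i), return them as single-vertex pieces. Otherwise, since $M\lambda=o(n)$, the other vertices have total weight more than $\Phi/2$. As $\sum_{j\le n}(jn)^{-1/2}\le2$, there is $j>M$ such that the $j$-th heaviest vertex has weight at least $\Phi/(4\sqrt{jn})$. Let $U$ consist of the $j$ heaviest vertices, and put
\[
\tau=n/j,\qquad x_1=x\sqrt\tau .
\]
Each vertex of $U$ has weight at least $\sqrt\tau\,\Phi/(4n)$. So any set of at least $M\lambda/x_1$ vertices of $U$ has the weight required in (i). The $M$ heaviest vertices do not, and therefore $x\le x_1<\lambda$.

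\emph{Step 2: recurse.} Let $F$ be the set of rows of $H$ meeting $U$, each oriented with its left end in $U$. The degree bound gives $|F|\ge m_0/(2k\tau)$. Run $\Anchor(F,x_2,M_2)$ with
\[
x_2=4q^2x_1,\qquad M_2=\lceil64k\tau x_2R\rceil .
\]
This is allowed because $M_2\le260kq^2x_1^3R\le L\log^3n$. By induction, $\Anchor$ succeeds with probability at least $\exp(-B\lambda/(2\sqrt{x_1}))$ and then keeps at most $R/(4x_1)$ pieces. If it ends in (ii), we are done. Otherwise, by \eqref{eq:anchor}, the number of rows left in $F$ is at least
\[
\frac{m_0}{2k\tau}\Big(\frac{16k\tau L}{n}\Big)^q\ge8n .
\]

A call has at most $q$ children, and it has none if $x\ge\lambda$. The parameter $x$ grows by a factor of at least $4q^2$ per level. So the whole procedure makes $O(\lambda)$ calls and reserves $O(\lambda^2L\log^3n)=o(n)$ rows.

\emph{Step 3: find gadgets.} Delete the reserved rows from $F$. Apply Lemma~\ref{lem:gadget} to the link graph of $F$ with $\ell=\lceil\lambda/x_1\rceil\le\min\{\lambda,2\lambda/x_1\}$.

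\emph{Step 4: subsample.} Keep each of the at most $qM_2$ pieces returned by the children independently with probability
\[
p=\frac{R}{4qx_1M_2},\qquad\text{so that}\qquad \frac1{1040kq^3x_1^4}\le p\le\frac12 .
\]
A gadget \emph{survives} if all anchors of its rows now lie in $Z$. This is ensured by keeping at most $qD\ell$ specific pieces, so it has probability at least $\pi=p^{qD\ell}$. Using $\ell\le2\lambda/x_1$ and $1\le x_1<\lambda$,
\begin{equation}\label{eq:B}
\log\frac4\pi\le\frac{\lambda}{x_1}\Big(\log4+2qD\log(1040kq^3x_1^4)\Big)\le\frac{B\lambda}{2\sqrt{x_1}}
\end{equation}
for a constant $B$ depending only on $k$ and $D$. In particular $\pi\ge n^{-\gamma/8}$.

The number of survivors is at most $g$ and has mean at least $\pi g$. So it is at least $\pi g/2$ with probability at least $\pi/2$. By a Chernoff bound, this step keeps more than $R/(2x_1)$ pieces with probability at most $\exp(-R/(12x_1))\le\pi/4$. Hence, with probability at least $\pi/4$, it keeps at most $R/(2x_1)$ pieces and at least $n^{1-3\gamma/8}/2$ gadgets survive. If this does not happen, the call fails.

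\emph{Step 5: return.} Note that $n^{1-3\gamma/8}/4\ge\max\{M,2N\}$. If at least half of the survivors are paths, return $M$ of them. They are pieces and contain $M\ell\ge M\lambda/x_1$ distinct vertices of $U$, so (i) holds. Otherwise return $2N$ surviving cycles, so (ii) holds.

In total at most $R/(4x_1)+R/(2x_1)\le R/x$ pieces are kept. By Step 2 and \eqref{eq:B}, the success probability is at least $\exp(-B\lambda/\sqrt{x_1})\ge\exp(-B\lambda/\sqrt x)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bundle}]
We first obtain $2N$ relations. Orient $H$ arbitrarily and run $\Anchor(F,1,M)$ on a copy $F$ of $H$, with $M=\lceil512R\rceil$. This succeeds with probability at least $\exp(-qB\lambda)\ge n^{-\gamma/8}$. If it ends in (ii), we have the relations.

Otherwise, by \eqref{eq:anchor}, at least $128^qn/2$ rows remain in $F$, and at least half of them are unreserved. Keep each of the at most $qM$ returned pieces with probability $1/2$. Each remaining row then has all its anchors in $Z$ with probability at least $2^{-q}$. So with probability at least $2^{-q-1}$, this holds for at least $2^{-q-1}\cdot128^qn/4\ge8n$ unreserved rows. In their link graph, repeated use of Fact~\ref{fact:moore} with $b=2$ gives $2N$ edge-disjoint cycles of length $O(\log n)$, since only $o(n)$ edges are removed along the way. These are the relations.

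In both cases at most $r_0=q(R+M)=O(L/\log n)$ pieces have been kept. Now go through the relations in order. If the sum of a relation lies in the span of the current $X$, declare it a check, and find the corresponding $X_j\subseteq X$ by Gaussian elimination. Otherwise use the relation as a block, and keep it with probability $1/2$.

The sum of a relation lies in $\field^Z$, so each kept relation lowers the dimension in \eqref{eq:dim}. More precisely, its sum is independent of the rows of the kept pieces and the sums of the relations kept earlier. So at most $r_0$ relations are kept, and the expected number used as blocks is at most $2r_0$. With probability at least $1/2$ this number is at most $4r_0\le N$, and we obtain $N$ checks.

All blocks and checks are pairwise disjoint, because reserved rows are never reused. Each has $O(\log n)$ rows, and at most $r=2r_0$ blocks are kept. The success probability is at least $2^{-q-2}n^{-\gamma/8}\ge1/n$.
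\end{proof}

From now on $w$ and $r$ are as in Proposition~\ref{prop:bundle}. Thus $wr=O(L)$ and $\eta w=o(1)$.

\paragraph{VI. Testing.}
Run Algorithm V independently $T=\lceil n^4\exp(8\eta wr)\rceil$ times. Answer $\mathsf H_1$ if and only if some resulting bundle has at most $N/4$ violated cycles.

\begin{proof}[Proof of Theorem~\ref{thm:test}]
We have $\log T=O(\eta L+\log n)=o(N)$, and the bundles are independent of $y$. Under $\mathsf H_0$, the parities $y(C_1),\dots,y(C_N)$ of a bundle are independent and uniform, since each cycle has rows that lie in no other. So the error probability is at most $T\exp(-N/8)=o(1)$.

Under $\mathsf H_1$, apply Lemma~\ref{lem:clean} with $\xi=1/n$, taking $\mathcal E$ to be success. With probability $1-o(1)$ over $e$, a single run gives a bundle with noiseless core with probability at least $n^{-3}\exp(-8\eta wr)$. So with probability $1-o(1)$ some run does. Also, except with probability $T\exp(-N/32)$, no bundle has more than $N/4$ noisy checks. The answer is then $\mathsf H_1$.

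For (a), take $L=c^{-1/q}n^\delta\log n$. For (b), take $L=n^{1-(\beta-1)/q}$, so that $\eta L=n^{(\beta_*-\beta)/q}$.
\end{proof}

\paragraph{VII. Decoding.}
As in \cite{GHKM}, the plan is to remove noisy equations and then solve a linear system. Here the bundles act as a filter that lowers the noise rate from $\eta$ to roughly $\eta^2$. This is below $1/n$ when $\delta>1/2$.

A \emph{packing} is built as follows. Start with all rows. While at least $m_0$ rows remain, run Algorithm V on them until it succeeds, record the bundle, and remove the rows of its checks. We say that the bundle \emph{covers} the removed rows. A packing has at most $m/N$ bundles and leaves fewer than $m_0$ rows uncovered. It takes at most $mn$ runs in expectation. Giving up after $n^2$ consecutive failures makes the time polynomial and changes the probabilities below by $o(1)$.

\begin{proof}[Proof of Theorem~\ref{thm:decode}(a)]
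Put $\kappa=(2\delta-1)/10$ and $\gamma=(1-\delta)/2$. Take $L=c\,n^\delta\log n$, where the constant $c>0$ is so small that $\exp(8\eta wr)\le n^\kappa$. Then $m_0=O(m_*)$. Put $\rho=2\eta w$. The algorithm has three steps.
\begin{enumerate}
\item Build $T=\lceil n^{4\kappa}\rceil$ independent packings.
\item \emph{Accept} a bundle if at most $\rho N$ of its cycles are violated. \emph{Trust} a row if it lies in a check $Q_j$ of an accepted bundle and $y(C_j)=0$.
\item Sample $\lceil n^{1+\kappa}\rceil$ rows uniformly and independently. Output any solution $\hat s$ of the trusted equations among them.
\end{enumerate}
Let $\mathcal G$ be the event that every bundle has at most $\rho N$ noisy checks. Since $\eta N=n^{\Omega(1)}$, a Chernoff bound and a union bound give $\Pr[\mathcal G]=1-o(1)$. On $\mathcal G$, every bundle with a noiseless core is accepted.

\emph{Most rows are trusted.} All but at most $2m_0$ rows are covered by a random packing with probability at least $1/2$. Fix such a row $i$. Consider the following selection procedure, which is used only in the analysis. Its seed is a set $H$ of rows, drawn with probability proportional to the expected number of runs that a packing makes on $H$. It then runs Algorithm V once on $H$. Let $\mathcal E$ be the event that this run succeeds and covers $i$.

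For a successful run $\sigma$, the probability of $(H,\sigma)$ is the probability that a packing reaches $H$ and records $\sigma$ there, divided by the expected total number of runs. Hence $\Pr[\mathcal E]\ge1/(2mn)$. Moreover, conditioned on $\mathcal E$, the output has the law of the bundle covering $i$ in a packing, given that there is one.

Apply Lemma~\ref{lem:clean} with $\xi=n^{-\kappa}$. Except with probability $O(n^{-\kappa})$ over $e$, one packing covers $i$ by a bundle with noiseless core with probability at least $n^{-3\kappa}/2$. So with probability $1-O(n^{-\kappa})$, one of the $T$ packings does. The probability that $i$ lies in a noisy check of any packing is at most $T\eta w=O(n^{-\kappa})$. By Markov's inequality, with probability $1-o(1)$ at most $2m_0+o(m)$ rows are untrusted.

\emph{Very few trusted rows are noisy.} Call a check $Q_j$ \emph{misleading} if $e(X_j)=1$. A misleading check is noisy or has a violated cycle. So on $\mathcal G$, an accepted bundle has at most $2\rho N$ misleading checks. Therefore, on $\mathcal G$, every noisy trusted row lies either in a check with at least two noisy rows, or in a misleading check of a bundle that has at most $2\rho N$ misleading checks.

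For a fixed bundle, the set of misleading checks depends only on the noise in the core, which is independent of the noise in the checks. So the expected number of noisy rows of these two kinds in one bundle is at most
\[
N(\eta w)^2+2\rho N\cdot\eta w=5N(\eta w)^2 .
\]
Summed over all bundles, this is at most $5T(\eta w)^2m=\tilde O(n^{-1-6\kappa})\,m$.

\emph{Solving.} By the last bound, with probability $1-o(1)$ the sample contains no noisy trusted row. Then $s$ solves the sampled system, and $A\hat s$ agrees with $As$ on its rows. Now consider a vector $s'$ for which $As'$ and $As$ differ on more than $n^{-\kappa}m$ trusted rows. The sample misses all these rows with probability at most $\exp(-n)$. By a union bound over at most $2^n$ vectors, with probability $1-o(1)$ the output is not such a vector. The error is therefore at most $2m_0+o(m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decode}(b)]
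We use a single packing and guess the noise on each core. Define $\kappa$, $\rho$ and $\mathcal G$ as above; again $\Pr[\mathcal G]=1-o(1)$. Since $\eta L\ge\log^2n$, there is $t=O(\eta L)$ such that, with probability $1-o(1)$, every core has at most $t$ noisy rows. A \emph{candidate} for a bundle is a vector $u\in\field^X$ of weight at most $t$. There are $\exp(O(\eta L\log n))$ candidates.

Assign each check independently and uniformly to one of two halves. For each bundle and each half, find the lexicographically first candidate $u$ such that $y(C_j)=u(X_j)$ for all but at most $\rho N$ checks in that half. On the events above one exists, since $e|_X$ qualifies. Trust the rows of those checks in the \emph{other} half that satisfy $y(C_j)=u(X_j)$. Then perform step 3 of the previous algorithm.

Call $Q_j$ misleading for $u$ if $u(X_j)\ne e(X_j)$. On $\mathcal G$, a chosen candidate has at most $2\rho N$ misleading checks in the half used to choose it. For a fixed candidate with more than $8\rho N$ misleading checks in total, this has probability at most $\exp(-\rho N/2)$ over the split. Since $\eta L\log n=o(\rho N)$, a union bound shows that with probability $1-o(1)$ every chosen candidate has at most $8\rho N$ misleading checks.

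An untrusted row is uncovered, or lies in a noisy or misleading check. So there are at most $m_0+O(\rho wm)=m_0+o(m)$ of them. Given the packing and the split, a chosen candidate and its set of misleading checks are independent of the noise in the other half. The count from part (a) therefore bounds the expected number of noisy trusted rows, on the events above, by $O((\eta w)^2m)$. The analysis of step 3 is unchanged.
\end{proof}

\paragraph{VIII. Search.}
For random $A$, a standard majority vote turns decoding into exact recovery.

\begin{proof}[Proof of the last claim of Theorem~\ref{thm:decode}]
Decode using the first half of the rows. If $C$ is large, $A\hat s$ and $As$ differ on at most a tenth of these rows. Put $z=\hat s+s$ and $b=1-2|z|/n$. A uniformly random row $a$ has $\E(-1)^{\langle a,z\rangle}=b^k+O(1/n)$. Since $m/n=n^{\Omega(1)}$, Hoeffding's inequality shows that the empirical average is within $o(1)$ of this value, simultaneously for all $2^n$ choices of $z$. Hence $b^k\ge1/2$.

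For each vertex $v$, let each row $i$ of the second half that contains $v$ cast the vote $y_i+\sum_{v'}\hat s_{v'}$, where $v'$ ranges over the other vertices of the row. Condition on $\hat s$ and on which of these rows contain $v$. The votes are then independent, and
\[
\E(-1)^{\text{vote}+s_v}=(1-2\eta)\,b^{k-1}+O(1/n).
\]
This has absolute value at least $1/3$. Its sign is the same for all $v$, and is positive when $k$ is odd. With probability $1-o(1)$ every vertex receives $n^{\Omega(1)}$ votes. By Hoeffding's inequality and a union bound, the majorities give $s$, or possibly its complement when $k$ is even.
\end{proof}

\section{Some Remarks}

\paragraph{Short Cycles.}
Each $C_j$ in a bundle has length $O(L)$. So Algorithm V finds a cycle of length $O(L)$ among any $n(n/L)^{k-2}$ rows in expected polynomial time. Much shorter cycles exist by the hypergraph Moore bound \cite{BKNPW,SHa}, but we do not know how to find them. For the related existence problem for small dense subhypergraphs, see \cite{KW}.

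\paragraph{Refutation.}
Let $A$ be arbitrary with $m\ge Cn^{\beta_*}$ for a large constant $C$. Take $L$ to be a small multiple of $n^\delta$, and remove cycles greedily. This gives disjoint cycles of length at most $n^\delta/8$ that cover at least half of the rows, so there are at least $4\eta m$ of them. Under $\mathsf H_0$, with probability $1-o(1)$ more than a quarter of them are violated. This certifies that every assignment violates more than $\eta m$ equations. Certificates of this form are due to Feige, Kim and Ofek \cite{FKO}. They also give a test when up to $\eta m$ errors are placed adversarially. They do not give strong refutation.

\paragraph{Limits of the Results.}
Our constants depend on $k$, so we make no claim for growing $k$, which \cite{Ban} allows. For polynomial-time testing, the saving over \cite{Ban} is the factor $n^\epsilon(\log n)^{k-2}$, and the exponent $\beta_*$ is unchanged. Similarly, combining Algorithm IV directly with information set decoding would give a test in time $m^{O(1)}\exp(O(\eta L\log n))$. Theorem~\ref{thm:test} removes the logarithm from this exponent. At $m=m_*$, that is the difference between time $n^{O(\log n)}$ and polynomial time.

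\begin{openproblem}
Are there $k\ge3$, $\delta\in(1/2,1)$ and $\epsilon>0$ for which noisy $k$-XOR with random $A$ can be tested in polynomial time from $n^{\beta_*-\epsilon}$ samples?
\end{openproblem}

\end{document}
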